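# Non-normal Limits of Sequential Density Estimators Built on a Grid

Claude

*Autonomous unpublished manuscript*

**Summary.** Isogai proved that recursive kernel density estimators remain asymptotically normal at random sample sizes. We show that this fails for the histogram, even under the standard fixed-width rule. Let $f$ be a bounded Lipschitz density on the line, let $x>0$ and $f(x)>0$, and use bins anchored at $0$ with width proportional to $n^{-r}$, $1/3<r<1$. The normalized sample size then tends to $1$ almost surely, but the standardized error tends in law to $-(Z+\chi_3)/\sqrt2$, and the nominal 95% interval has limiting coverage 83.5%. For a class of grid estimators on $\mathbb R^p$ with power bandwidths and negligible bias, we determine exactly when Isogai's conclusion holds without recursion.

## §1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^p$ with density $f$, and suppose that $f(x)$ is estimated from a sample of random size $N(t)$. For recursive kernel estimators, Isogai [10], [11] proved that the fixed-sample normal limit persists if $N(t)$, divided by constants, converges in probability to a positive random variable. The case of a constant limit goes back to Carroll [5] and Stute [15], whose results cover the non-recursive Parzen–Rosenblatt estimator. The main application is to confidence intervals of fixed width.

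Since the result holds for kernel estimators of both kinds, one may expect it to hold for the other familiar estimators. We consider

$$f_n(x)=\frac1{nh_n^p}\sum_{j=1}^nK\Big(\frac x{h_n},\frac{X_j}{h_n}\Big),\qquad K(u+e,v+e)=K(u,v)\quad(e\in\mathbb Z^p).\tag{1.1}$$

This form includes Parzen–Rosenblatt estimators, histograms, averaged shifted histograms, frequency polygons [13] and linear wavelet estimators. The recursive version, with Isogai's weights, is

$$\tilde f_n(x)=\Big(1-\frac an\Big)\tilde f_{n-1}(x)+\frac a{nh_n^p}K\Big(\frac x{h_n},\frac{X_n}{h_n}\Big),\qquad 0<a\le1,\tag{1.2}$$

where $\tilde f_0(x)$ is a constant. For an interval of half-width $d$ we use the first rule listed in §3 of [10], which is of Chow–Robbins type [6]:

$$N(d)=\min\{n\ge n_0(d):\ nh_n^p\ge(b/d)^2f_n(x)\}.\tag{1.3}$$

Here $b>0$, and $n_0(d)\to\infty$, $n_0(d)=O(d^{-2})$ as $d\to0$. The pilot size grows so that an early empty cell does not end the sampling.

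The grid moves past $x$ by one cell when $n$ changes by a fraction of order $h_n$. The rule (1.3) fluctuates by a fraction of order $(nh_n^p)^{-1/2}$. So if $nh_n^{p+2}\to0$, the rule sees every attainable position of the grid and stops at the one giving the smallest estimate. This is the same condition that is imposed to make the bias of the histogram negligible.

We prove three theorems, for power bandwidths, negligible bias and the regularity conditions of §2.

- Theorem 1 gives the limit law under (1.3). It depends on the arithmetic of $x$, and the limiting coverage can be computed explicitly for binned estimators on the line.
- Theorem 2 shows that Isogai's conclusion holds for (1.1) if and only if the estimator reduces at $x$ to a Parzen–Rosenblatt estimator.
- Theorem 3 shows that it holds for (1.2) with every kernel in our class, under the usual restriction on $a$.

Thus recursion matters for the validity of the theorem, as well as for computation.

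Among related work, Fotopoulos [7] gives rates of convergence to normality for randomly indexed kernel estimators. Berti et al. [2] refine Anscombe's theorem [1], and Glynn and Whitt [9] derive correct coverage from a functional limit theorem. Xu and Martinsek [17] note that Anscombe's condition fails for maximal deviations of kernel estimators, but their bands still have the nominal coverage. Blanchet, Glynn and Yang [3] obtain non-standard terminal laws when the normalized stopping time has a random limit. In our examples it tends almost surely to $1$, and the fixed-sample limit is normal. Gaussian processes with periodic covariance appear in the fixed-sample theory of wavelet estimators [8], and the extremal law that arises for the histogram was computed by Slepian [14]. We have not found its connection with sequential estimation in the literature.

## §2. Main results

Throughout, $f$ is bounded and Lipschitz, $x\in(0,\infty)^p$ is fixed, and $f(x)>0$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^p)$ and $\{\cdot\}$ for the coordinatewise fractional part. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Put

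$$k_u(z)=K(u,u+z),\qquad s_n=1/h_n,\qquad u_n=\{s_nx\},\qquad m_n=nh_n^p .$$

We call $u_n$ the *phase*. It is the position of $x$ in its cell, and

$$f_n(x)=m_n^{-1}\sum_{j\le n}k_{u_n}\big((X_j-x)/h_n\big).$$

The standardized error is $V_n=(m_n/f(x))^{1/2}(f_n(x)-f(x))$.

**Condition K.** $K$ is a bounded Borel function with the periodicity in (1.1). All $k_u$ vanish outside one bounded cube $Q$, and $\int k_u=1$. For some $\kappa\in(0,1/2]$,

$$\|k_u-k_{u'}\|\le C|u-u'|^\kappa,\qquad \|k_u((1+\varepsilon)\,\cdot)-k_u\|\le C\varepsilon^\kappa\qquad(u,u'\in[0,1)^p,\ \varepsilon>0).$$

For $u\in[0,1]^p$, the symbol $k_u$ will denote the continuous extension in $L^2$ from $[0,1)^p$. We call $K$ *continuous across cells* if this extension agrees on opposite faces, so that it is a function on the torus. The function $\sigma(u)=\|k_u\|$ is continuous and at least $|Q|^{-1/2}$.

**Condition H.** For some $c>0$ and $0<r<1$, either

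(HR) $s_n=cn^{r/p}$, or

(HZ) $s_n=\lceil cn^{r/p}\rceil$.

In case (HZ) the unit cube is divided into a whole number of cells.

**Condition B.** $EV_n\to0$.

The bias of $f_n(x)$ is $O(h_n)$, so Condition B is automatic if $r>p/(p+2)$. If $f$ has bounded continuous second derivatives and $\int zk_u(z)\,dz=0$ for all $u$, it holds for $r>p/(p+4)$.

**Examples satisfying Condition K.**

- The histogram, $k_u=1_{[0,1)^p-u}$.
- For $p=1$, a *binned estimator* $K(u,v)=\omega_{\lfloor v\rfloor-\lfloor u\rfloor}$, with finitely many nonzero weights of sum $1$. Here $\sigma^2=\sum\omega_i^2$ does not depend on $u$.
- The frequency polygon, $K(u,v)=\prod_i(1-|u_i-\lfloor v_i\rfloor-\frac12|)_+$.
- The projection kernel of a compactly supported Hölder continuous scaling function.

The last two are continuous across cells.

**Definition 1** ([10]). Positive integer-valued random variables $N(t)$ satisfy *Condition A* if $N(t)/\tau(t)\to\theta$ in probability as $t\to\infty$, for constants $\tau(t)\to\infty$ and a random variable $\theta$ with values in $(0,\infty)$.

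**Definition 2.** Let $\Lambda=(0,\infty)$ under (HR) and $\Lambda=\{1,2,\dots\}$ under (HZ). The *phase set* $\Gamma$ is the closure in $[0,1]^p$ of the points $\{sx\}$, $s\in\Lambda$.

By Kronecker's theorem, $\Gamma=[0,1]^p$ when $1,x_1,\dots,x_p$ are linearly independent over $\mathbb Q$, hence for almost every $x$.

Let $W$ be Gaussian white noise on $\mathbb R^p$, and let

$$G(u)=\int k_u\,dW,\qquad u\in[0,1]^p.$$

By Condition K and Kolmogorov's criterion we may take $G$ continuous. For the rule (1.3) put

$$m=(b/d)^2f(x),\qquad \tau=(c^pm)^{1/(1-r)},\qquad T=(1-r)\frac{bf(x)}d\Big(\frac{N(d)}\tau-1\Big).$$

**Theorem 1.** *Assume Conditions K, H and B. Then $N(d)/\tau\to1$ almost surely as $d\to0$, so Condition A holds with $t=1/d$ and $\theta=1$. In each of the following cases $T-V_{N(d)}\to0$ in probability.*

*(i) If $r>p/(p+2)$, then*

$$V_{N(d)}\to M:=\min_{u\in\Gamma}G(u)\ \text{ in law},\qquad P\{|f_{N(d)}(x)-f(x)|\le d\}\to P\{|M|\le b\}.$$

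*Moreover $EM<0$ unless $k_u$ is the same for all $u\in\Gamma$.*

*(ii) If $r<p/(p+2)$, (HR) holds and $K$ is continuous across cells, then $V_{N(d)}/\sigma(u_{N(d)})\to Z$ in law.*

*(iii) Let $r=p/(p+2)$, let (HR) hold and let $K$ be continuous across cells. Put $\nu=c^{1+p/2}/(2\sqrt{f(x)})$ and extend $G$ periodically. Along any sequence $d\to0$ for which $c\tau^{r/p}x\to w$ modulo $\mathbb Z^p$,*

$$V_{N(d)}\to\inf\{y\in\mathbb R:\ G(w+\nu yx)\le y\}\quad\text{in law}.$$

**Theorem 2.** *Under Conditions K, H and B the following are equivalent.*

*(a) $V_{N(t)}/\sigma(u_{N(t)})\to Z$ in law for every family satisfying Condition A.*

*(b) The same holds for every nondecreasing family of stopping rules with $N(t)/t\to1$ surely.*

*(c) $k_u$ is the same element of $L^2$ for all $u\in\Gamma$.*

Condition (c) says that $f_n(x)$ coincides almost surely with a Parzen–Rosenblatt estimator with one fixed kernel.

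**Theorem 3.** *Assume Conditions K, H and B, and $r>1-2a$. Then $\bar\sigma^2=\lim n^{-1}\sum_{j\le n}\sigma^2(u_j)$ exists, $\tilde f_n(x)\to f(x)$ almost surely, and under Condition A*

$$m_{N(t)}^{1/2}\big(\tilde f_{N(t)}(x)-f(x)\big)\to\mathcal N\Big(0,\ \frac{a^2\bar\sigma^2f(x)}{2a+r-1}\Big)\quad\text{in law}.$$

**Remark.** Suppose that $\Gamma=[0,1]^p$ and that $f$ has a nonzero gradient at $x$. The histogram has bias $h_n\nabla f(x)\cdot(\frac12\mathbf 1-u_n)+o(h_n)$, so Condition B holds only if $r>p/(p+2)$. Theorem 1(i) then covers every bandwidth in Condition H for which the bias is negligible.

We now compute coverage probabilities. Fix $\alpha\in(0,1)$ and define $D$ by $2\Phi(D)-1=1-\alpha$. If $\sigma(u)$ is a constant $\sigma$, the usual choice in (1.3) is $b=D\sigma$. It gives limiting coverage $1-\alpha$ at the fixed sample size $\lfloor\tau\rfloor$. Let $\pi(x)$ denote the limiting coverage of $f_{N(d)}(x)\pm d$.

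**Corollary.** *Assume Condition H with $r>p/(p+2)$, and take $b=D\sigma$. In (i) and (ii), let $p=1$, let $f_n$ be a binned estimator, and put*

$$\lambda=1-\sum\omega_i\omega_{i+1}\Big/\sum\omega_i^2\in(0,2).$$

*For the histogram, $\lambda=1$.*

*(i) Under (HR), and under (HZ) with $x$ irrational,*

$$V_{N(d)}/\sigma\to-\sqrt{1-\lambda/2}\,Z-\sqrt{\lambda/2}\,\chi_3\ \text{ in law},\qquad \pi(x)=1-\alpha-\lambda D\varphi(D).$$

*Here $\chi_3$ is independent of $Z$ and has the chi distribution with three degrees of freedom.*

*(ii) Under (HZ), let $x$ be rational with reduced denominator $q$. Then $\pi(x)=\pi_q$ depends on $x$ only through $q$, and*

$$1-\alpha-\lambda D\varphi(D)<\pi_q\le1-\alpha .$$

*Equality holds exactly for $q\le2$, and $\pi_q$ tends to the lower bound as $q\to\infty$. Thus, on $\{x>0:f(x)>0\}$, the function $\pi$ is continuous precisely at the irrationals.*

*(iii) For the histogram in any dimension, if $\Gamma=[0,1]^p$, then*

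$$\pi(x)\le F(D)^{2^{p-1}},\qquad F(y)=\Phi(y)^2-y\varphi(y)\Phi(y)-\varphi(y)^2 .$$

*Proof.* Let $p=1$ and $\bar G=G/\sigma$. This process has covariance $1-\lambda|u-u'|$ on $[0,1]$, and $-M/\sigma$ has the law of $\max_\Gamma\bar G$.

The process $B(u)=(\bar G(u)-\bar G(0))/\sqrt{2\lambda}$ is a standard Brownian motion. For $0\le\ell\le1$, the variable $A_\ell=(\bar G(0)+\bar G(\ell))/2$ has variance $1-\lambda\ell/2>0$. It is uncorrelated with $B(u)$ for $u\le\ell$, and so is independent of $B$ on $[0,\ell]$. With $\mu=\sqrt{\lambda/2}$,

$$\bar G(u)=A_\ell+\mu\,(2B(u)-B(\ell)),\qquad 0\le u\le\ell.\tag{2.1}$$

(i) Here $\Gamma=[0,1]$, and we take $\ell=1$. By the reflection principle, $R=2\max_{[0,1]}B-B(1)$ has the $\chi_3$ density $2y^2\varphi(y)$ on $y>0$; compare Pitman [12]. This gives the limit law.

Put $\mu'=\sqrt{1-\mu^2}$, and let $Z'$ be an independent copy of $Z$. For bounded $g$,

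$$Eg(\mu'Z+\mu\chi_3)=2E\big[g(\mu'Z+\mu Z')(Z')_+^2\big].$$

Conditioning on $\mu'Z+\mu Z'$ shows that $\max\bar G$ has density

$$2\varphi(y)\,E(\mu y+\mu'Z)_+^2.\tag{2.2}$$

The values of (2.2) at $y$ and $-y$ add up to $2\varphi(y)+\lambda(y^2-1)\varphi(y)$. Integration over $[0,D]$ gives $\pi(x)$.

(ii) Now $\Gamma=\{0,1/q,\dots,(q-1)/q\}$. The function $y\mapsto P\{|A_\ell+\mu y|\le D\}$ is even and strictly decreasing in $|y|$.

First take $\ell=(q-1)/q$ in (2.1). We have $2\max_\Gamma B-B(\ell)\ge|B(\ell)|$, with almost sure equality exactly when $q\le2$. Since $A_\ell+\mu B(\ell)=\bar G(\ell)$ is standard normal, this proves the upper bound and the case of equality.

Next take $\ell=1$. Almost surely $-R<-B(1)\le2\max_\Gamma B-B(1)<R$, which proves the lower bound. The limit as $q\to\infty$ follows from the continuity of $\bar G$ and from (2.2).

(iii) For $\lambda=1$, the density (2.2) is $F'$; this is Slepian's formula [14]. The processes $G(\cdot,e)$, $e\in\{0,1\}^{p-1}$, involve $W$ on disjoint sets, so they are independent copies of the one-dimensional process. Hence $P\{M\ge-D\}\le F(D)^{2^{p-1}}$. ∎

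## §3. Examples of stopping rules

**1. The rule (1.3) with the histogram.** Let $r>p/(p+2)$, $\alpha=0.05$ and $b=D$. For almost every $x$ the Corollary gives the following values.

| $p$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\pi(x)$ | $0.835\ldots$ | $<0.70$ | $<0.49$ | $<0.24$ | $<0.06$ |

For $p=1$, restoring 95% coverage to the symmetric interval requires $b>2.55$. This multiplies the sample size by $(b/D)^{2/(1-r)}>2.2$. The centred and scaled sample size $T$ is also non-normal in the limit, in contrast to Carroll's normal limit for a kernel stopping rule [5].

For the averaged shifted histogram with $L$ shifts, $\omega_i=(L-|i|)_+/L^2$ and $\lambda=3/(2L^2+1)$. A fixed number of shifts reduces the loss of coverage but does not remove it.

**2. The rule (1.3) with the frequency polygon.** Let $f$ have bounded continuous second derivatives, and assume (HR) and $p/(p+4)<r<1$, as in the bandwidth example of [10]. The stopped estimator, standardized by $\sigma(u_{N(d)})$, is asymptotically normal for $r<p/(p+2)$. For $r>p/(p+2)$ the limit of $V_{N(d)}$ has negative mean. So the failure is not caused by the jumps of the histogram.

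**3. The rule (1.3) with the recursive histogram.** Let $r>\max\{p/(p+2),1-2a\}$. Use $\tilde f_n$ in (1.3), with $b=Da/\sqrt{2a+r-1}$. Strong consistency gives $N(d)/\tau\to1$ almost surely, as in the proof of Theorem 1. By Theorem 3 the coverage tends to $1-\alpha$, in every dimension and whatever the arithmetic of $x$.

## §4. Proofs of the theorems

Conditions K, H and B are in force. The letter $C$ denotes constants that may change from line to line. For real $n\ge2$, let $I_n$ be the set of integers in $[n/2,2n]$. We begin with three lemmas.

**Lemma 1.** *(a) Let $J_n\subset I_n$ be intervals of integers with $|J_n|/n^{1-r/p}\to\infty$. Then the set of phases $u_j$, $j\in J_n$, converges to $\Gamma$ in the Hausdorff metric of $[0,1]^p$.*

*(b) For every continuous $g$ on $[0,1]^p$, the averages $n^{-1}\sum_{j\le n}g(u_j)$ converge.*

*Proof.* Let $\mathbb T_x$ be the closure of $\Lambda x$ in $\mathbb R^p/\mathbb Z^p$. It is a closed subsemigroup of a compact group, hence a group.

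(a) All phases lie in the compact set $\Gamma$. So it suffices to fix $u\in\Gamma$ and $\eta>0$ and to find, for large $n$, some $j\in J_n$ with $|u_j-u|<\eta$.

Choose $s\in\Lambda$ with $|\{sx\}-u|<\eta$. Under (HR) we may increase $s$ slightly so that no coordinate of $sx$ is an integer, because all $x_i$ are positive. Under (HZ), a coordinate $sx_i$ is an integer only if $x_i$ is rational, and then that coordinate takes finitely many values on $\mathbb T_x$. In both cases the fractional part, as a function on $\mathbb T_x$, is continuous at $sx$. Hence it stays within $\eta$ of $u$ on a ball of $\mathbb T_x$ with centre $sx$ and some radius $2\eta'$.

Every translate of $\Lambda x$ is dense in $\mathbb T_x$. By compactness there is $L$ such that every orbit enters the concentric ball of radius $\eta'$ within time $L$. As $j$ runs through $J_n$, the numbers $s_j$ cross an interval whose length tends to infinity. They do so in steps $o(1)$ under (HR), and they visit every integer in it under (HZ). So some $s_jx$ lies in the larger ball.

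(b) A nontrivial character of $\mathbb T_x$ takes the value $e^{2\pi i\xi s}$ at $sx$, where $\xi\ne0$ under (HR) and $\xi\notin\mathbb Z$ under (HZ). For $s\in\Lambda$, the number of $j$ with $s_j\le s$ is $(s/c)^{p/r}+O(1)$. Summation by parts gives

$$\sum_{j\le n}e^{2\pi i\xi s_j}=O(s_n+n/s_n)=o(n).$$

By Weyl's criterion, the points $s_jx$ are equidistributed in $\mathbb T_x$. Each coordinate of Haar measure is either uniform on the circle or uniform on a finite group. So the fractional part is continuous almost everywhere on $\mathbb T_x$, and (b) follows. ∎

On $I_n$ define a metric and a modulus of continuity by

$$\rho(i,j)=\|k_{u_i}-k_{u_j}\|+(|i-j|/n)^\kappa,\qquad \Delta_n(\delta)=\max_{\rho(i,j)\le\delta}|V_i-V_j|.$$

**Lemma 2.** *(a) Let $n_1,\dots,n_q\to\infty$ with $n_i/n_1\to1$ and $k_{u_{n_i}}\to k_{w_i}$ in $L^2$. Then $(V_{n_i})_{i\le q}\to(G(w_i))_{i\le q}$ in law. In particular, $V_n/\sigma(u_n)\to Z$ in law.*

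*(b) $\lim_{\delta\to0}\limsup_nE\Delta_n(\delta)=0$, and $\max_{j\in I_n}|V_j|=O_P(1)$.*

*(c) $f_n(x)\to f(x)$ almost surely.*

*Proof.* The variable $V_j-EV_j$ is a sum of $j$ independent centred copies of

$$Y_j=(m_jf(x))^{-1/2}k_{u_j}\big((X_1-x)/h_j\big),\qquad |Y_j|\le Cm_j^{-1/2}.$$

For $i\le j$ in $I_n$,

$$\operatorname{Cov}(V_i,V_j)=\Big(\frac{m_i}{m_j}\Big)^{1/2}\int k_{u_i}(z)\,k_{u_j}\Big(\frac{h_i}{h_j}z\Big)\frac{f(x+h_iz)}{f(x)}\,dz+O(h_i^p).$$

Under the hypotheses of (a), the covariances therefore converge to those of $G$. Lindeberg's theorem and Condition B give the joint limit. The last assertion of (a) follows by taking subsequences along which $u_n$ converges.

Bernstein's inequality bounds $P\{|f_n(x)-Ef_n(x)|>\varepsilon\}$ by $2\exp(-c_\varepsilon m_n)$ for some $c_\varepsilon>0$. This proves (c).

For (b), let $i\le j$ be in $I_n$. Both $h_i/h_j-1$ and $|m_i/m_j-1|$ are $O((j-i)/n+n^{-r/p})$. Since $f$ is bounded, Condition K gives

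$$\begin{aligned}\operatorname{Var}(V_i-V_j)&\le iE(Y_i-Y_j)^2+(j-i)EY_j^2\\&\le C\Big\|k_{u_i}-\Big(\frac{m_i}{m_j}\Big)^{1/2}k_{u_j}\Big(\frac{h_i}{h_j}\,\cdot\Big)\Big\|^2+C\,\frac{j-i}n\\&\le C\big(\rho(i,j)+n^{-\kappa r/p}\big)^2.\end{aligned}$$

We use the following maximal form of Bernstein's inequality [16, Lemmas 2.2.9 and 2.2.10]. Suppose that each of $\zeta_1,\dots,\zeta_q$ has variance at most $v^2$ and is a sum of independent centred terms bounded by $\beta$. Then

$$E\max_i|\zeta_i|\le C\big(v\sqrt{\log2q}+\beta\log2q\big).$$

By Condition K, $(I_n,\rho)$ has a $2^{-l}$-net with at most $C2^{l(p+1)/\kappa}$ points. For $l=\lceil\log_2n\rceil$ this net is all of $I_n$. Fix $l_0\ge1$, and join each index to the net of level $l_0$ through its nearest points in the intermediate nets. Apply the inequality to the centred increments along the links of each level, and to the pairs at level $l_0$ whose distance is at most $3\cdot2^{-l_0}$. This yields

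$$E\Delta_n(2^{-l_0})\le C\sum_{l\ge l_0}2^{-l}\sqrt l+C\big(n^{-\kappa r/p}+n^{-(1-r)/2}\big)\log^2n+2\max_{j\in I_n}|EV_j|.$$

The last two terms tend to zero, which proves the first assertion of (b). For the second, take $l_0=1$. The net of this level has bounded size, and $\sup_jE|V_j|<\infty$. ∎

The next lemma is a version of the argument of Blum, Hanson and Rosenblatt [4], which is also the basis of [10].

**Lemma 3.** *Let $Z_n$ be a function of $X_1,\dots,X_n$, with $Z_n\to Z$ in law. Suppose that, for each $l$, $Z_n$ differs by $o_P(1)$ from a variable independent of $X_1,\dots,X_l$. Suppose also that for each $\varepsilon>0$*

$$\lim_{\delta\to0}\limsup_nP\Big\{\max_{i,j\in I_n,\ |i-j|\le\delta n}|Z_i-Z_j|>\varepsilon\Big\}=0.\tag{4.1}$$

*Then $Z_{N(t)}\to Z$ in law under Condition A.*

*Proof.* For events $A\in\sigma(X_1,\dots,X_l)$ we have $P(\{Z_n\le y\}\cap A)\to\Phi(y)P(A)$. Conditioning on the whole sequence and approximating in $L^1$ extends this to every event $A$. Hence $Z_{\lfloor\theta'\tau(t)\rfloor}\to Z$ in law whenever $\theta'>0$ takes finitely many values.

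Given $\varepsilon>0$, choose $L$ with $P\{2/L\le\theta\le L/2\}>1-\varepsilon$. Apply (4.1) on finitely many overlapping intervals. We obtain $\delta>0$ such that, for large $t$ and with probability greater than $1-\varepsilon$,

$$|Z_i-Z_j|\le\varepsilon\quad\text{for all } i,j\in[\tau(t)/L,\,L\tau(t)]\text{ with }|i-j|\le\delta\tau(t).$$

Take a finitely valued $\theta'\in[2/L,L/2]$ that is within $\delta/2$ of $\theta$ whenever $\theta$ lies in this interval. Then

$$\limsup_tP\{|Z_{N(t)}-Z_{\lfloor\theta'\tau(t)\rfloor}|>\varepsilon\}\le2\varepsilon,$$

and the lemma follows. ∎

**Proof of Theorem 1.** Write $N=N(d)$. By Lemma 2(c), $\sup_{n\ge n_0(d)}|f_n(x)/f(x)-1|\to0$ almost surely. Uniformly in $n\ge n_0(d)$ we have $m_n/m\sim(n/\tau)^{1-r}$, and $n_0(d)=o(\tau)$. Hence $N/\tau\to1$ almost surely.

*The stopping boundary.* The inequality in (1.3) is equivalent to

$$V_n\le y_n:=(m_nf(x))^{1/2}(m_n/m-1).$$

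Put $\bar y_n=(1-r)(mf(x))^{1/2}(n/\tau-1)$. Then $T=\bar y_N$, and the increments of $\bar y_n$ tend to zero. Put also

$$\delta_d=m^{1/2}\tau^{-r/p}\asymp\tau^{(1-r)/2-r/p}.$$

This tends to $0$ in case (i), tends to $\infty$ in case (ii), and is constant in case (iii).

Under (HR), $m_n/m=(n/\tau)^{1-r}$ exactly. Under (HZ), which occurs only in case (i), rounding changes $y_n$ by $O(\delta_d)$ for $n\in I_\tau$. So in all three cases

$$y_n=\bar y_n\,\psi(n/\tau)+o(1)\quad\text{uniformly in }n\in I_\tau,\tag{4.2}$$

where

$$\psi(z)=\frac{z^{(1-r)/2}(z^{1-r}-1)}{(1-r)(z-1)}$$

is positive and continuous on $[1/2,2]$, with $\psi(1)=1$.

With probability tending to one, $N-1$ and $N$ lie in $I_\tau$, $V_N\le y_N$, and $V_{N-1}>y_{N-1}$. Lemma 2(b) and (4.2) now give $T=O_P(1)$, and then

$$V_N\le T+o_P(1),\qquad V_{N-1}\ge T-o_P(1).\tag{4.3}$$

*Absence of atoms.* Since $\int k_u=1$, the process $G(u)-W(Q)/|Q|$ is uncorrelated with $W(Q)$, hence independent of it. The minimum of $G$ over a compact set is therefore the sum of a nondegenerate normal variable and an independent variable, so it has a density. The same holds for the minimum of $G$ along a compact path, after a continuous deterministic function is added.

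*Case (i).* Let

$$J=\{n:|n/\tau-1|\le m^{-1/4}\},\qquad M_d=\min_{n\in J}V_n .$$

Since $T=O_P(1)$, we have $P\{N\in J\}\to1$. Thus, with probability tending to one,

$$M_d\le V_N\le T+o_P(1).\tag{4.4}$$

We next bound $T$ from above. Fix $\eta>0$ and a real $y$, and let $J(y)=\{n:y\le\bar y_n\le y+\eta\}$. For small $d$ this is a subinterval of $J$, and its length is of order

$$\tau m^{-1/2}=\tau^{1-r/p}/\delta_d .$$

As $\delta_d\to0$, Lemma 1(a) shows that its phases become dense in $\Gamma$. So every $n\in J$ is within $\rho$-distance $o(1)$ of $J(y)$, uniformly in $n$. By Lemma 2(b),

$$\min_{n\in J(y)}V_n=M_d+o_P(1).$$

By (4.2), $y_n\ge y-\eta/2$ on $J(y)$ for small $d$. If $M_d\le y-\eta$, the stopping inequality therefore holds somewhere in $J(y)$, except on an event of vanishing probability. That is,

$$P\{M_d\le y-\eta,\ T>y+\eta\}\to0 .$$

Apply this to the finitely many $y\in\eta\mathbb Z$ in a large bounded interval. Since $M_d=O_P(1)$, we obtain $P\{T>M_d+3\eta\}\to0$. Together with (4.4), this shows that $V_N$, $T$ and $M_d$ differ by $o_P(1)$.

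To identify the limit, take $w_1,\dots,w_q\in\Gamma$ such that every $k_u$, $u\in\Gamma$, is within $\delta/2$ of some $k_{w_i}$. Lemma 1(a) provides $n_i\in J$ with $u_{n_i}\to w_i$. For small $d$,

$$0\le\min_iV_{n_i}-M_d\le\Delta_\tau(\delta),$$

and $\min_iV_{n_i}\to\min_iG(w_i)$ in law by Lemma 2(a). Now let $\delta\to0$ and let the $w_i$ become dense in $\Gamma$. Lemma 2(b) and the continuity of $G$ give $M_d\to M$ in law.

The interval covers $f(x)$ exactly when $|V_N|\le b(m_N/m)^{1/2}$. The right side tends to $b$ and $M$ has no atoms, so the coverage converges as stated. Finally, for $u,u'\in\Gamma$,

$$EM\le E\min(G(u),G(u'))=-\|k_u-k_{u'}\|/\sqrt{2\pi}.$$

*Cases (ii) and (iii).* Here $u\mapsto k_u$ is uniformly continuous on the torus, and $s_n-s_{n-1}\to0$. Lemma 2(b) gives $V_N-V_{N-1}=o_P(1)$, so $V_N=T+o_P(1)$ by (4.3).

In case (ii), $T=O_P(1)$ gives $s_N-s_{\lfloor\tau\rfloor}=O_P(1/\delta_d)=o_P(1)$. Thus $\rho(N,\lfloor\tau\rfloor)\to0$ in probability. It follows that $V_N-V_{\lfloor\tau\rfloor}$ and $\sigma(u_N)-\sigma(u_{\lfloor\tau\rfloor})$ are $o_P(1)$, and Lemma 2(a) applies.

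In case (iii), Taylor's formula gives

$$s_n=c\tau^{r/p}+\nu\bar y_n+o(1)$$

uniformly for bounded $\bar y_n$. Fix $y$ and $L>|y|$. Using a finite grid in $[-L,y]$, Lemma 2 and (4.2), we obtain as in case (i)

$$\min_{-L\le\bar y_n\le y}(V_n-y_n)\to\min_{-L\le z\le y}\big(G(w+\nu zx)-z\big)\quad\text{in law}.$$

The limit has no atom at $0$. On $\{T\ge-L\}$, the left side is nonpositive exactly when $T\le y$. Let $L\to\infty$. Since $T=O_P(1)$ and $G$ is bounded,

$$P\{T\le y\}\to P\{G(w+\nu zx)\le z\text{ for some }z\le y\}.$$

This is the asserted limit. ∎

**Proof of Theorem 2.** Clearly (a) implies (b).

Assume (c). Then $\sigma(u_n)$ is a constant $\sigma$ and $\rho(i,j)=(|i-j|/n)^\kappa$. Lemma 2(b) gives (4.1) for $Z_n=V_n/\sigma$. Omitting the first $l$ summands changes $V_n$ by $O(m_n^{-1/2})$. So Lemma 3 gives (a).

Now suppose that $k_w\ne k_{w'}$ for some $w,w'\in\Gamma$. Both functions have integral $1$, so they are not proportional. Hence the correlation $\varrho$ of $G(w)$ and $G(w')$ is less than $1$.

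Let $n_1=2$ and $n_{l+1}=n_l+\lceil n_l/\log n_l\rceil$. Apply Lemma 1(a) to the two halves of $[n_l,n_{l+1})$. This gives indices $n_l\le i_l<j_l<n_{l+1}$ with $u_{i_l}\to w$ and $u_{j_l}\to w'$. Put $N(t)=1$ for $t<2$, and for $n_l\le t<n_{l+1}$ put

$$N(t)=\begin{cases}i_l&\text{if }V_{i_l}>0,\\ j_l&\text{otherwise.}\end{cases}$$

These are stopping rules, they are nondecreasing in $t$, and $N(t)/t\to1$ surely. By Lemma 2(a),

$$V_{N(t)}/\sigma(u_{N(t)})\to Z1_{\{Z>0\}}+Z'1_{\{Z\le0\}}\quad\text{in law},$$

where $(Z,Z')$ is a standard normal pair with correlation $\varrho$. The limit has mean $(1-\varrho)/\sqrt{2\pi}>0$, so (b) fails. ∎

**Proof of Theorem 3.** The limit $\bar\sigma^2>0$ exists by Lemma 1(b). We use the decomposition of [10]. Put

$$U_j=h_j^{-p}k_{u_j}\big((X_j-x)/h_j\big),\qquad \gamma_n=\prod_{j=2}^n(1-a/j)\sim c_an^{-a},\qquad S_n=\sum_{j\le n}\frac a{j\gamma_j}(U_j-EU_j),$$

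where $c_a>0$. Solving (1.2) gives

$$\tilde f_n(x)-f(x)=\gamma_nS_n+\gamma_n\Big\{(1-a)(\tilde f_0(x)-f(x))+\sum_{j\le n}\frac a{j\gamma_j}(EU_j-f(x))\Big\}.$$

By Condition B, $EU_j-f(x)=o(m_j^{-1/2})$. Since $a>(1-r)/2$, the deterministic term on the right is $o(m_n^{-1/2})$.

Next, $\operatorname{Var}U_j\sim h_j^{-p}f(x)\sigma^2(u_j)$. Let $v_n^2=\operatorname{Var}S_n$. Summation by parts gives

$$v_n^2\sim\frac{a^2c^pf(x)\bar\sigma^2}{c_a^2(2a+r-1)}\,n^{2a+r-1},\qquad m_n\gamma_n^2v_n^2\to\frac{a^2\bar\sigma^2f(x)}{2a+r-1}.\tag{4.5}$$

In particular $\sum_l\gamma_{2^l}^2v_{2^{l+1}}^2<\infty$. Kolmogorov's inequality and the Borel–Cantelli lemma give $\gamma_nS_n\to0$ almost surely, which is the strong consistency.

The summands of $S_n$ are bounded by $C\max_{j\le n}j^{a+r-1}=o(v_n)$. Hence $Z_n=S_n/v_n\to Z$ in law, and any fixed number of summands is negligible.

It remains to check (4.1). Divide $I_n$ into $O(1/\delta)$ blocks of length about $\delta n$. The sum over one block has variance at most $C\delta v_n^2$, and so has fourth moment at most $(C\delta^2+o(1))v_n^4$. By Doob's inequality, the probability that $S_j$ oscillates by more than $\varepsilon v_n$ on some block is at most $C\delta\varepsilon^{-4}+o(1)$. Also $\max_{j\in I_n}|S_j|=O_P(v_n)$, and (4.5) gives $|v_i/v_j-1|\le C\delta+o(1)$ when $|i-j|\le\delta n$. This proves (4.1). Lemma 3 and (4.5) complete the proof. ∎
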